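# A Short Proof of the Anjos–Vieira Theorems on Semidefinite Least Squares and Minimal Unsatisfiability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main results of Anjos and Vieira on the clause weights that a semidefinite least squares problem assigns to an unsatisfiable formula in conjunctive normal form. These results state that necessary clauses are strictly heavier than unnecessary ones, that the clauses of a minimal unsatisfiable formula have equal weights, and that a clause lying in no minimal unsatisfiable subformula has weight zero. We deduce all three from one inequality. The proof also shows that a clause is necessary exactly when its weight equals the optimal value of the least squares problem. In addition, an example with two variables shows that the converse of the third result, which Anjos and Vieira left open, is false.

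## 1 Introduction

When an instance of the satisfiability (SAT) problem has no solution, one often wants to know which clauses are responsible. The usual answer is given in terms of minimal unsatisfiable subformulas (MUSs). Kullmann, Lynce and Marques-Silva [4] graded clauses by their role in unsatisfiability, with the necessary clauses at the top. Algorithms for finding MUSs can be found in [3, 7].

Semidefinite programming (SDP) offers a quantitative answer. Starting from the exact SDP formulation of SAT that comes from Lasserre's hierarchy [5], Anjos and Vieira [2] minimized the sum of the squared violations of the clause constraints. They rescaled the optimal residuals to obtain a weight for each clause, and proved the following for every unsatisfiable formula $F$ in conjunctive normal form (CNF):

- a necessary clause has strictly greater weight than an unnecessary one [2, Theorem 5.1];
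- if $F$ is minimal unsatisfiable, then all weights are equal [2, Theorem 5.2];
- a clause that lies in no MUS of $F$ has weight zero [2, Theorem 5.3].

Their proof, the only one known to us, uses Lasserre's theorem to pass to a quadratic problem over a simplex. It then studies the Karush–Kuhn–Tucker system of that problem, which has a multiplier for every truth assignment. Four technical lemmas determine which variables vanish, and two further propositions lead to the third result.

This paper replaces that analysis by a single comparison with the optimal value $\mu$ of the least squares problem. The clauses falsified by any assignment have total weight at least $\mu$, with equality for the assignments that make up an optimal solution. Each of the three results follows in a few lines, without multipliers and without deciding which variables vanish. No result of [2] or [5] is assumed.

The tools are classical. Lemma 1.1 is due to Lasserre [5], and Laurent [6] gave an elementary proof; we use the standard sum-of-squares observation that an indicator function is its own square. Lemma 4.1 is the nearest-point criterion for a polytope, as in Wolfe [9], written in terms of clauses. Conditions of the same form, and an upper bound analogous to ours on individual weights, appear in the theory of modulus on graphs [1, Remark 1.3(c) and Proposition 3.3]. The last step of our main proof is the usual argument relating correction sets to MUSs [8, 3, 7]. Our contribution is the short derivation from these tools, the identification of $\mu$ as the weight of the necessary clauses, and the counterexample.

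Section 1.1 sets up the SDP formulation, Section 2 defines the weights, and Section 3 fixes the terminology on unsatisfiability. The main result is Theorem 4.1 in Section 4. Section 5 contains two examples, and Section 6 concludes.

### 1.1 The SDP Formulation of SAT

Let $F=C_1\wedge\dots\wedge C_m$ be a CNF formula in the variables $x_1,\dots,x_n$, with no variable occurring twice in a clause. Truth assignments are points of $X=\{-1,1\}^n$, where $1$ stands for TRUE. Let $I_j$ index the variables of $C_j$. For $i\in I_j$, put $s_i^j=-1$ if $x_i$ is negated in $C_j$, and $s_i^j=1$ otherwise. For each assignment $x$, let
$$M_x=\{j \mid x \text{ falsifies } C_j\}.$$

For $J\subseteq V=\{1,\dots,n\}$, write $\chi_J(x)=\prod_{i\in J}x_i$. On $X$ we have $\chi_I\chi_J=\chi_{I\Delta J}$, where $\Delta$ is the symmetric difference.

**Definition 1.1.** The set $\Omega_n$ consists of the real symmetric positive semidefinite matrices $Y$, indexed by the subsets of $V$, such that
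$$Y_{J,J}=1\quad\text{and}\quad Y_{I\Delta P,\,J\Delta P}=Y_{I,J}\qquad\text{for all } I,J,P\subseteq V.$$

This set is convex. For each $x\in X$ it contains the rank-one matrix $Y^x$ with entries $Y^x_{I,J}=\chi_I(x)\chi_J(x)$.

Clause $C_j$ is represented by the linear constraint $q_j(Y)=0$, where
$$q_j(Y)=\sum_{J\subseteq I_j}(-1)^{|J|}\Big(\prod_{i\in J}s_i^j\Big)Y_{\emptyset,J}.$$
At $Y^x$ this sum factors:
$$q_j(Y^x)=\prod_{i\in I_j}(1-s_i^jx_i)=\begin{cases}2^{|I_j|}&\text{if } j\in M_x,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 1.1.** *Every $Y\in\Omega_n$ is a convex combination of the matrices $Y^x$, $x\in X$.*

*Proof.* The indicator function of $x\in X$ is $\delta_x(z)=\prod_{i=1}^n(1+x_iz_i)/2$. Hence the $2^n$ functions $\chi_J$ span the $2^n$-dimensional space of real functions on $X$, and so form a basis. Define a linear functional $L$ on this space by $L(\chi_J)=Y_{\emptyset,J}$.

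Taking $P=I$ in Definition 1.1 gives $Y_{I,J}=L(\chi_I\chi_J)$. Thus $L(g^2)=c^TYc\ge0$ for every $g=\sum_Jc_J\chi_J$, and in particular
$$\alpha_x:=L(\delta_x)=L(\delta_x^2)\ge0.$$
By linearity, $L(g)=\sum_x\alpha_xg(x)$ for all $g$. The choice $g=1$ gives $\sum_x\alpha_x=1$, and the choices $g=\chi_I\chi_J$ give $Y=\sum_x\alpha_xY^x$. □

## 2 The Semidefinite Least Squares Weights

With $q=(q_1,\dots,q_m)^T$, the semidefinite least squares problem of [2] is
$$\mu=\min\{\|q(Y)\|^2 \mid Y\in\Omega_n\}.\tag{SLS$_F$}$$
By Lemma 1.1, $q(\Omega_n)$ is a polytope, so it has a unique point $r$ nearest to the origin. Thus the minimum is attained, $\mu=\|r\|^2$, and $q(Y^*)=r$ for every optimal $Y^*$.

**Definition 2.1** ([2, Definition 5.1]). The *weight* of $C_j$ is $w_j=2^{|I_j|}r_j$.

For a set $D$ of clause indices, we write $w(D)=\sum_{j\in D}w_j$.

## 3 Necessary Clauses and Minimal Unsatisfiability

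**Definition 3.1.** Let $F$ be unsatisfiable. A clause $C_k$ is *necessary* if deleting it makes $F$ satisfiable, and *unnecessary* otherwise. The formula is *minimal unsatisfiable* if all its clauses are necessary. A *MUS* of $F$ is a subset of its clauses that is minimal unsatisfiable.

For unsatisfiable $F$, every $M_x$ is nonempty, so $C_k$ is necessary if and only if $M_x=\{k\}$ for some $x$. Also, every unsatisfiable formula contains a MUS, obtained by deleting unnecessary clauses one at a time.

## 4 Least Squares Residuals and Minimal Unsatisfiable Subformulas

### 4.1 The Optimality Condition

Fix an optimal solution $Y^*$ of (SLS$_F$), and write $Y^*=\sum_x\alpha_xY^x$ as in Lemma 1.1. Call $x$ *active* if $\alpha_x>0$. By (1),
$$w_j=4^{|I_j|}\sum_{x:\ j\in M_x}\alpha_x.\tag{2}$$
So the weights are nonnegative, and *$w_j>0$ exactly when some active assignment falsifies $C_j$.*

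**Lemma 4.1.** *Every assignment $x$ satisfies $w(M_x)\ge\mu$. Equality holds if $x$ is active.*

*Proof.* By (1), $w(M_x)=r^Tq(Y^x)$. The segment from $Y^*$ to $Y^x$ lies in $\Omega_n$, so the function $t\mapsto\|r+t(q(Y^x)-r)\|^2$ is minimized over $[0,1]$ at $t=0$. Its derivative there is $2(w(M_x)-\mu)$, which must be nonnegative. Moreover,
$$\sum_x\alpha_x\,w(M_x)=r^Tq(Y^*)=\mu,$$
so the inequality cannot be strict when $\alpha_x>0$. □

### 4.2 The Main Theorem

**Theorem 4.1.** *Let $F$ be an unsatisfiable CNF formula. Then $\mu>0$, and for every clause $C_k$:*

*(i) if $C_k$ is necessary, then $w_k=\mu$;*

*(ii) if $C_k$ is unnecessary, then $w_k<\mu$;*

*(iii) if $w_k>0$, then $C_k$ lies in a MUS of $F$.*

*Proof.* An active assignment falsifies some clause, so $r\neq0$ and $\mu>0$. Whenever $w_k>0$, choose an active $x$ that falsifies $C_k$, and put $D=M_x\setminus\{k\}$. Lemma 4.1 gives
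$$w_k+w(D)=\mu.\tag{3}$$

(i) Some assignment $z$ has $M_z=\{k\}$, so $w_k\ge\mu>0$ by Lemma 4.1. Then (3) gives $w_k\le\mu$.

(ii) We may assume $w_k>0$. Since $C_k$ is unnecessary, $D$ is nonempty. Its clauses are falsified by the active assignment $x$, so $w(D)>0$. Then (3) gives $w_k<\mu$.

(iii) By (3), $w(D)<\mu$, so by Lemma 4.1 no assignment $z$ has $M_z\subseteq D$. The clauses with indices outside $D$ are therefore unsatisfiable, and they contain a MUS. This MUS includes $C_k$, because $x$ satisfies all the other clauses outside $D$. □

The three theorems of Anjos and Vieira follow at once.

**Corollary 4.1** ([2, Theorems 5.1–5.3]). *Let $F$ be an unsatisfiable CNF formula.*

*(a) If $C_i$ is necessary and $C_k$ is unnecessary, then $w_k<w_i$.*

*(b) If $F$ is minimal unsatisfiable, then $w_1=\dots=w_m$.*

*(c) If $C_k$ lies outside the union of all MUSs of $F$, then $w_k=0$.*

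*Proof.* Part (a) follows from (i) and (ii), part (b) from (i), and part (c) from (iii) and $w_k\ge0$. □

Equal weights alone do not imply minimal unsatisfiability [2, Example 5.2]. The next corollary supplies the missing condition and gives the common weight in closed form.

**Corollary 4.2.** *An unsatisfiable CNF formula is minimal unsatisfiable if and only if $w_j=\mu$ for all $j$. In that case,*
$$\mu=\Big(\sum_{j=1}^m4^{-|I_j|}\Big)^{-1}.$$

*Proof.* The equivalence follows from (i) and (ii). If all weights equal $\mu$, then Lemma 4.1 gives $|M_x|=1$ for every active $x$. Hence, by (2), $\mu\sum_j4^{-|I_j|}=\sum_x\alpha_x|M_x|=1$. □

## 5 Application to Two Examples

The first example illustrates Theorem 4.1.

**Example 5.1.** For the seven-clause formula of [2, Example 5.1], the residual vector computed there is $r=\frac23(2,1,2,1,1,1,0)^T$. Every clause has two literals, so
$$\mu=\tfrac{16}{3},\qquad w=\tfrac83\,(2,1,2,1,1,1,0)^T.$$
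The clauses of weight $\mu$ are $C_1$ and $C_3$, and these are precisely the necessary ones.

The second example settles the question left open after Theorem 5.3 of [2]: the converse of Corollary 4.1(c) is false.

**Example 5.2.** Let
$$F=x_1\wedge\bar x_1\wedge x_2\wedge\bar x_2\wedge(\bar x_1\vee\bar x_2).$$
The clause $C_5=\bar x_1\vee\bar x_2$ lies in the MUS $\{x_1,\ x_2,\ \bar x_1\vee\bar x_2\}$. Writing $y_1,y_2,y_{12}$ for $Y_{\emptyset,\{1\}},Y_{\emptyset,\{2\}},Y_{\emptyset,\{1,2\}}$, we have
$$q(Y)=(1-y_1,\ 1+y_1,\ 1-y_2,\ 1+y_2,\ 1+y_1+y_2+y_{12})^T,$$
and therefore
$$\|q(Y)\|^2=4+2y_1^2+2y_2^2+q_5(Y)^2\ge4.$$
Equality holds at $Y=\frac12\big(Y^{(1,-1)}+Y^{(-1,1)}\big)$, where $y_1=y_2=0$ and $y_{12}=-1$. Hence $r=(1,1,1,1,0)^T$, and $w_5=0$ although $C_5$ lies in a MUS.

## 6 Conclusion and Future Research

We derived the three theorems of Anjos and Vieira from the nearest-point inequality. For an unsatisfiable CNF formula, the weights lie in $[0,\mu]$, and the upper end is attained exactly by the necessary clauses. A positive weight certifies membership in a MUS, but a zero weight does not exclude it. It would be interesting to describe the formulas for which the clauses of positive weight are exactly those in the union of the MUSs.

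## References

[1] N. Albin and P. Poggi-Corradini. Minimal subfamilies and the probabilistic interpretation for modulus on graphs. arXiv:1605.08462, 2016.

[2] M.F. Anjos and M.V.C. Vieira. On semidefinite least squares and minimal unsatisfiability. *Discrete Appl. Math.*, 217:79–96, 2017.

[3] J. Bailey and P.J. Stuckey. Discovery of minimal unsatisfiable subsets of constraints using hitting set dualization. In *PADL 2005*, volume 3350 of *Lecture Notes in Comput. Sci.*, pages 174–186. Springer, 2005.

[4] O. Kullmann, I. Lynce, and J. Marques-Silva. Categorisation of clauses in conjunctive normal forms: Minimally unsatisfiable sub-clause-sets and the lean kernel. In *SAT 2006*, pages 22–35. Springer, 2006.

[5] J.B. Lasserre. An explicit equivalent positive semidefinite program for nonlinear 0-1 programs. *SIAM J. Optim.*, 12(3):756–769, 2002.

[6] M. Laurent. A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0-1 programming. *Math. Oper. Res.*, 28(3):470–496, 2003.

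[7] M.H. Liffiton and K.A. Sakallah. Algorithms for computing minimal unsatisfiable subsets of constraints. *J. Autom. Reasoning*, 40(1):1–33, 2008.

[8] R. Reiter. A theory of diagnosis from first principles. *Artificial Intelligence*, 32(1):57–95, 1987.

[9] P. Wolfe. Finding the nearest point in a polytope. *Math. Program.*, 11:128–149, 1976.
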